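# A UNIVERSAL SUBSTITUTE FOR THE SECOND DERIVATIVE UNDER KANTOROVICH'S CONDITIONS IN UNITAL C\*-ALGEBRAS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Over the whole class of equations satisfying Kantorovich's conditions, Newton's method converges only linearly. We consider complex differentiable operators on a unital C\*-algebra, or on a contractively complemented subspace of one, that satisfy these conditions on the ball of radius $1/K$, where $K$ is the Lipschitz constant. We prove that the first Newton correction asymptotically determines the second derivative in the nearly singular directions. This gives an explicit fixed bilinear operator, and a method that reaches an error $\varepsilon/K$ with $O(\log\log(1/\varepsilon))$ evaluations of the operator and its first derivative and $O(\log(1/\varepsilon))$ linear solves. The constants are absolute and singular solutions are included. For deterministic methods the number of evaluations is optimal up to a constant factor. In the real space $C[0,1]$, by contrast, no deterministic method has a worst-case convergence ratio below $\sqrt2-1$.

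*AMS subject classification:* 65J15, 47J25, 46L05.

*Key words:* Nonlinear equations, Newton–Kantorovich assumptions, fixed bilinear operator, C\*-algebra, singular solution, error bound.

## 1 Introduction.

Kantorovich's theorem [13] ensures that Newton's method solves an equation

$$F(x)=0 \tag{1.1}$$

in a Banach space when $\Gamma_0F'$ has Lipschitz constant $K$ and $h=K\|\Gamma_0F(x_0)\|\le 1/2$, where $\Gamma_0=F'(x_0)^{-1}$. The convergence is quadratic for each $h<1/2$, but not uniformly so. The best bound for Newton's method that holds on the whole class is $2^{-n}/K$ (see [7]).

Hernández and Salanova [10] sought a faster method that needs only a Lipschitz first derivative and never evaluates $F''$. Like Ezquerro [6] for the Chebyshev method, they replaced $F''$ in the Super-Halley method by a fixed bilinear operator $A$. Their convergence theorem forces $\|A\|$ to tend to zero as $h\to1/2$, which is where Newton's method is slowest. They left the choice of $A$ open [10, Remark 3.1].

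We show that, for a large class of complex spaces, there is a choice that requires no knowledge of $F''$. In a unital C\*-algebra it is

$$A[p,q]=K^2F'(x_0)\,(p\,g^*q+q\,g^*p),\qquad g=\Gamma_0F(x_0).$$

This operator need not be close to $F''$. We prove that it is close to $F''$ in the directions in which $F'$ is nearly singular. As a result, $n$ evaluations of $F$ and $F'$ give an error of at most

$$\frac{7}{6K}\left(\frac56\right)^{(1+\gamma)^{n-1}}$$

for every $h\le1/2$, where $\gamma>0$ is an absolute constant. The result covers complex spaces of continuous functions on a compact set, $\mathbb C^N$ with the max-norm, and complex matrices with the spectral norm. The bound does not depend on the dimension, and the derivative at the solution may have a kernel of any dimension or a range that is not closed.

The closest earlier work accelerates Newton's method at singular solutions [4, 8, 14]. It includes the tensor methods of Schnabel and Frank [16], which also use an inexpensive quadratic model. The convergence results in that line are local and assume a particular structure of the singularity. Minimax rates are known for scalar concave equations with slopes bounded away from zero [17], while for general smooth contractions derivatives do not improve the worst-case linear rate [11]. We know of no published superlinear bound that is uniform over Kantorovich's class in operator algebras.

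That a norm and a unit can determine a Jordan product is a theme of the non-associative Vidav–Palmer theory [3]. We need an approximate statement of this kind, and we prove it directly. The proof borrows ideas from Bohnenblust and Karlin [1] on the numerical radius, from Kadison [12] and Effros and Størmer [5] on positive maps, and from Haagerup's method of testing bilinear forms on exponentials [18].

Section 2 contains the method, its semilocal convergence and the lower bounds. Section 3 gives the operator $A$ in concrete cases.

## 2 A method with a universal bilinear operator.

Let $\mathcal C$ be a unital C\*-algebra and $X$ the range of a linear projection $\Pi$ of norm one on $\mathcal C$. The main case is $X=\mathcal C$. Let $Y$ be a complex Banach space and let $F:\Omega\subseteq X\to Y$ be complex Fréchet differentiable on an open set $\Omega$. Our conditions are:

(I) $\Gamma_0=F'(x_0)^{-1}\in\mathcal L(Y,X)$ exists, $K>0$ and $\overline{B(x_0,1/K)}\subseteq\Omega$.

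(II) $\|\Gamma_0(F'(x)-F'(y))\|\le K\|x-y\|$ for $x,y\in\overline{B(x_0,1/K)}$.

(III) $K\|g\|\le1/2$, where $g=\Gamma_0F(x_0)$.

We define

$$A[p,q]=K^2F'(x_0)\,\Pi(p\,g^*q+q\,g^*p) \tag{2.1}$$

and associate with a point $y_k$ the model

$$Q_k(x)=F(y_k)+F'(y_k)(x-y_k)+\tfrac12A[x-y_k,x-y_k].$$

One iteration of [10] amounts to two Newton steps on such a model. We take a growing number of steps on each model and move the right-hand side gradually to zero. With $\tau_j=(5/6)^j$ and $y_0=x_0$, the steps are

$$y_{j+1}=y_j-Q_k'(y_j)^{-1}\left(Q_k(y_j)-\tau_{j+1}^2F(x_0)\right). \tag{2.2}$$

Given $\gamma>0$, we put

$$k_0=0,\qquad k_{n+1}=k_n+1+\lfloor\gamma k_n\rfloor,\qquad x_n=y_{k_n}, \tag{2.3}$$

and use $k=k_n$ in (2.2) for $k_n\le j<k_{n+1}$. Thus $x_n$ requires $F$ and $F'$ only at $x_0,\dots,x_{n-1}$.

The method is unchanged when we pass to the operator $x\mapsto K\Gamma_0F(x_0+x/K)$. In the proofs we therefore take $x_0=0$, $K=1$ and $F'(0)=I$. We write $\mathbb B$ for the closed unit ball and

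$$F(x)=x-G(x),\qquad G(0)=u/2,\qquad \|u\|\le1 .$$

Then $G'(0)=0$, and on $\mathbb B$ we have $\|G''(x)\|\le1$ and $\|G'(x)\|\le\|x\|$. The operator (2.1) becomes

$$A[p,q]=-\tfrac12\Pi(pu^*q+qu^*p),\qquad\|A\|\le1.$$

The letters $C,c$ denote positive absolute constants, which may change from line to line.

### 2.1 A curve that leads to the solution.

The first lemma holds in every real or complex Banach space.

**Lemma 2.1.** *For each $\sigma\in[0,1]$ there is a unique $x(\sigma)\in\mathbb B$ with $F(x(\sigma))=\sigma^2F(0)$. Put $e=x(0)$ and $L=F'(e)$. Then:*

(i) *$\|x(\sigma)\|\le1-\sigma$ and $\|x(\sigma)-x(\tau)\|\le|\sigma-\tau|$.*

(ii) *For $\sigma>0$, the vector $z_\sigma=(e-x(\sigma))/\sigma$ satisfies $\|z_\sigma\|\le1$ and $\|Lz_\sigma\|\le\sigma$.*

(iii) *$\|y-e\|\le4\|F(y)\|^{1/2}$ for $y\in\mathbb B$.*

**Proof.** Integration of $G'$ along a segment gives

$$\|F(y)-F(y')\|\ge\left(1-\tfrac12(\|y\|+\|y'\|)\right)\|y-y'\|,\qquad y,y'\in\mathbb B. \tag{2.4}$$

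For $\sigma>0$, the map $G-\sigma^2u/2$ is a strict contraction of the ball of radius $1-\sigma$ into itself, because $(1-\sigma^2)/2+(1-\sigma)^2/2=1-\sigma$. Let $x(\sigma)$ be its fixed point. Uniqueness and (i) follow from (2.4), and the limit $e$ as $\sigma\to0$ is a zero of $F$.

Taylor's formula gives $\|F(x(\sigma))+\sigma Lz_\sigma\|\le\sigma^2/2$, which proves (ii). By (2.4), $\|y-e\|\le2\|F(y)\|/\sigma+2\sigma$ for all $\sigma\in(0,1]$. This gives (iii) and the uniqueness of $e$. □

We call a vector $a$ **$s$-slow** if $\|a\|\le1$ and $\|La\|\le s$. Likewise, a linear functional $\psi$ is $s$-slow if $\|\psi\|\le1$ and $\|\psi L\|\le s$. Put

$$T=G'(e)=I-L,\qquad J_\mu=\mu(\mu I+L)^{-1}\quad(\mu>0).$$

Since $\|T\|\le1$, we have $\|J_\mu\|\le1$. Also $LJ_\mu=J_\mu L=\mu(I-J_\mu)$. Hence $\varphi J_\mu$ is $2\mu$-slow whenever $\|\varphi\|\le1$, and

$$\|J_\mu a-a\|\le s/\mu,\qquad\|\psi J_\mu-\psi\|\le s/\mu\qquad\text{for $s$-slow }a,\psi. \tag{2.5}$$

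### 2.2 The second derivative in the slow directions.

We shall show that $\psi\big(G''(x)[a,a]-\Pi(au^*a)\big)$ is small when $a$ and $\psi$ are slow. We first reduce to a case in which $\Pi(au^*a)$ is replaced by $a^2$.

In the algebra $\mathcal A=M_2(\mathcal C)$ consider the Halmos unitary dilation of $u$ and two associated maps:

$$U=\begin{pmatrix}u&(1-uu^*)^{1/2}\\(1-u^*u)^{1/2}&-u^*\end{pmatrix},\qquad\iota(a)=U^*\begin{pmatrix}a&0\\0&0\end{pmatrix},\qquad\pi(y)=\Pi\big((Uy)_{11}\big).$$

Both $\iota:X\to\mathcal A$ and $\pi:\mathcal A\to X$ have norm at most one. They satisfy $\pi\iota=I$ and $\pi(\iota(a)^2)=\Pi(au^*a)$. The map $\iota G\pi$ satisfies our normalized conditions in $\mathcal A$, with fixed point $\iota(e)$. If $a$ and $\psi$ are $s$-slow for $G$, then $\iota(a)$ and $\psi\pi$ are $s$-slow for $\iota G\pi$. Finally, $\iota(u)$ is the mean of the four unitaries $U^*DUD'$ with $D,D'\in\{\operatorname{diag}(1,\pm1)\}$, and one of these is the unit of $\mathcal A$.

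In Lemmas 2.2–2.6 we therefore work in $\mathcal A$. We keep the letters $G,u,e,L,T,J_\mu,\mathbb B$ for the new objects. The last observation and $\|2e-u\|\le1$ give

$$\|4u-1\|\le3,\qquad\|8e-1\|\le7. \tag{2.6}$$

**Lemma 2.2.** *Let $v\in\mathbb B$ and $\eta>0$.*

(i) *Write $y\in\mathbb B$ as $y'+iy''$, where $y'=(y+vy^*v)/2$ and $y''=(y-vy^*v)/(2i)$. If $\|\chi\|\le1$ and $\operatorname{Re}\chi(v)\ge1-\eta$, then $|\operatorname{Im}\chi(y')|$ and $|\operatorname{Im}\chi(y'')|$ are at most $C\sqrt\eta$. If $v=1$, then $\chi$ is within $\sqrt{2\eta}$ of a state.*

(ii) *Let $\beta$ be a bilinear form with $\|\beta\|\le1$, and let $w,z\in\mathbb B$. If $\operatorname{Re}\beta[w,v]$ and $\operatorname{Re}\beta[z,v]$ are at least $1-\eta$, then $\|\beta[w-z,\cdot]\|\le C\eta^{1/4}$.*

**Proof.** In a suitable representation of $\mathcal A$ we have $\chi(y)=(y\xi,\xi')$ with unit vectors $\xi,\xi'$. Both $\|v\xi-\xi'\|$ and $\|v^*\xi'-\xi\|$ are at most $\sqrt{2\eta}$. Hence $|\chi(vy^*v)-\overline{\chi(y)}|\le2\sqrt{2\eta}$, and (i) follows.

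For (ii), represent $\beta[\cdot,v]$ in the same way and put $d=(w-z)/2$. Then $\|d\xi\|$ and $\|d^*\xi'\|$ are at most $\sqrt{2\eta}$. Let

$$f=(1-|d^*|)^{1/2}\,w\,(1-|d|)^{1/2}.$$

For unit vectors $\alpha,\alpha'$ put $r=(|d|\alpha,\alpha)$ and $r'=(|d^*|\alpha',\alpha')$. We have

$$|(f\alpha,\alpha')|+|(d\alpha,\alpha')|\le\sqrt{(1-r)(1-r')}+\sqrt{rr'}\le1.$$

So $f+\zeta d\in\mathbb B$ for $|\zeta|\le1$. Since $0\le1-(1-t)^{1/2}\le t$ on $[0,1]$, we also have $\operatorname{Re}\beta[f+\zeta d,v]\ge1-C\sqrt\eta$. Apply (i) to $\beta[f+\zeta d,\cdot]$ for $\zeta=0,1,i$ and subtract. This bounds $|\beta[d,y']|$ and $|\beta[d,y'']|$ by $C\eta^{1/4}$. □

Next we control slow functionals by functionals that nearly attain the value one at $e$. Put

$$\Sigma_\theta=\{\varphi:\|\varphi\|\le1,\ \operatorname{Re}\varphi(e)\ge1-\theta\},\qquad|b|_\theta=\sup_{\varphi\in\Sigma_\theta}|\varphi(b)|,$$

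with $\sup\emptyset=0$. By (2.6) and Lemma 2.1, each $\varphi\in\Sigma_\theta$ satisfies

$$\operatorname{Re}\varphi(1)\ge1-8\theta,\qquad\operatorname{Re}\varphi(z_\sigma)\ge1-\theta/\sigma. \tag{2.7}$$

**Lemma 2.3.** *If $0<s\le\theta\le1$, $\psi$ is $s$-slow and $b\in\mathbb B$, then*

$$|\psi(b)|\le8|b|_\theta+C(s/\theta)^{1/16}.$$

**Proof.** Let $\kappa=(s/\theta)^{1/4}$. We may suppose $\|\psi\|>\kappa$, so that $\psi_0=\psi/\|\psi\|$ is $\kappa^3\theta$-slow. The symmetric operator $B_0=\int_0^1G''(te)\,dt$ satisfies $\|B_0\|\le1$ and $B_0[e,\cdot]=T$.

Put $\beta=\psi_0B_0$ and choose $v\in\mathbb B$ with $\operatorname{Re}\beta[e,v]\ge1-2\kappa^3\theta$. Let $z=z_\sigma$ with $\sigma=\kappa^2\theta$. By (2.7), $\operatorname{Re}\beta[z,v]\ge1-2\kappa$. Lemma 2.2(ii) then gives

$$|\beta[z,b]-\psi_0(b)|\le C\kappa^{1/4}. \tag{2.8}$$

Let $m=\max\{|b|_\theta,\kappa\}$. For $|\zeta|\le\theta$ we have $\|e+\zeta b\|\le1+m\theta$. Indeed, for $\|\varphi\|\le1$ the number $\operatorname{Re}\varphi(e+\zeta b)$ is at most $1+m\theta$ if $\varphi\in\Sigma_\theta$, and at most $1$ otherwise.

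Put $W=B_0[b,\cdot]$ and $N=\lceil1/(m\theta)\rceil$. Then $\|(T+\zeta W)^N\|\le8$ for $|\zeta|\le\theta$, and Cauchy's estimate yields

$$\Big\|\sum_{j=0}^{N-1}T^jWT^{N-1-j}\Big\|\le\frac8\theta .$$

Both $\psi_0$ and $z$ are $\sigma$-slow. So each number $\psi_0(T^jWT^{N-1-j}z)$ differs from $\beta[b,z]$ by at most $N\sigma\le2\kappa$. Therefore $|\beta[b,z]|\le8m+2\kappa$, and (2.8) completes the proof. □

**Lemma 2.4.** *Let $0<\theta\le\mu\le1$, $\varphi\in\Sigma_\theta$ and $\omega=\varphi J_\mu$. Then:*

(i) $\operatorname{Re}\omega(1)\ge1-11\sqrt{\theta/\mu}$.

(ii) *If $0<\varepsilon<\mu$ and $\|x\|\le1-6\varepsilon$, then*

$$\operatorname{Re}\omega(G''(x)[e,e])\ge1-2\sqrt{\theta/\mu}-\frac{2\theta\mu}{\varepsilon}-\frac{4\varepsilon}{\mu^2}.$$

**Proof.** Let $z=z_\sigma$ with $\sigma=\sqrt{\theta\mu}$. By (2.5) and (2.7), $\operatorname{Re}\omega(z)\ge1-2\sqrt{\theta/\mu}$.

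Suppose that $0<\varepsilon<\mu$ and that $H:\mathbb B\to\mathbb B$ has Lipschitz constant at most $2$ and satisfies

$$\|2G(y)-\varepsilon H(y)\|\le2-\varepsilon,\qquad y\in\mathbb B. \tag{2.9}$$

With $\Delta=(z-H)/2$, the map $G+\varepsilon\Delta$ sends $\mathbb B$ into itself. The contraction principle gives $y\in\mathbb B$ with

$$(1+\mu)y=\mu e+G(y)+\varepsilon\Delta(y).$$

As $G$ is nonexpansive, $\|y-e\|\le\varepsilon/\mu$. Taylor's formula then gives

$$(\mu I+L)(y-e)=\varepsilon\Delta(e)+r,\qquad\|r\|\le2\varepsilon^2/\mu^2.$$

Applying $\omega$ and using $\operatorname{Re}\varphi(y-e)\le\theta$, we find $\operatorname{Re}\omega(\Delta(e))\le\theta\mu/\varepsilon+2\varepsilon/\mu^2$. Hence $\operatorname{Re}\omega(H(e))$ is at least the right-hand side in (ii).

By (2.6), condition (2.9) holds for $H\equiv1$ and $\varepsilon=\theta^{1/2}\mu^{3/2}/4$. This proves (i).

For (ii) take $H(y)=G''(x)[y,y]$. Fix $y\in\mathbb B$ and a functional $\chi$ with $\|\chi\|\le1$. The function $f(w)=1-\operatorname{Re}\chi(G''(w)[y,y])$ is nonnegative on $\mathbb B$ and harmonic on complex lines. Harnack's inequality gives

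$$f(ty)\ge\tfrac12(1-t)f(0),\qquad f(0)\ge\tfrac12(1-\|x\|)f(x).$$

Consequently

$$\operatorname{Re}\chi(2G(y))\le2-2\int_0^1(1-t)f(ty)\,dt\le2-\varepsilon f(x).$$

Taking the supremum over $\chi$ after moving $\varepsilon\operatorname{Re}\chi(H(y))$ to the left gives (2.9). □

The next lemma says that, for slow functionals, the unit of $\mathcal A$ is nearly a unit for $G''(x)$.

**Lemma 2.5.** *If $0<s\le1$, $\psi$ is $s$-slow and $\|x\|\le1-s^{1.1}$, then*

$$\|\psi G''(x)[1,\cdot]-\psi\|\le Cs^c.$$

**Proof.** Put $\theta=s^{0.9}$, $\mu=s^{0.4}$ and $\varepsilon=s^{1.1}/12$. Let $\varphi\in\Sigma_\theta$, $\omega=\varphi J_\mu$ and $m_w=\omega G''(w)[e,\cdot]$. Lemma 2.4 gives

$$\operatorname{Re}\omega(1)\ge1-Cs^{0.2},\qquad\operatorname{Re}m_w(e)\ge1-Cs^{0.2}\quad\text{for }\|w\|\le\rho:=1-\tfrac12s^{1.1}.$$

Decompose $y\in\mathbb B$ as in Lemma 2.2(i), with $v=e$. The holomorphic functions $w\mapsto m_w(y')$ and $w\mapsto m_w(y'')$ have imaginary parts bounded by $Cs^{0.1}$ for $\|w\|\le\rho$. Their derivatives are therefore bounded by $Cs^{0.1}/(\rho-\|w\|)$. Integrating along radii, we obtain

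$$\|m_w-m_0\|\le Cs^{0.1}\log(2/s)\qquad\text{for }\|w\|\le1-s^{1.1}.$$

Now $\int_0^1m_{te}\,dt=\omega T$ and $\|\omega T-\omega\|\le2\mu$. The values $t>1-s^{1.1}$ contribute at most $s^{1.1}$ to the integral. Hence $\|m_x-\omega\|\le Cs^c$.

In particular, the form $\beta=\omega G''(x)$ has both $\beta[e,e]$ and $\beta[1,e]$ within $Cs^c$ of $1$. Lemma 2.2(ii) gives $\|\beta[1,\cdot]-\omega\|\le Cs^c$.

Thus $b=\frac12(G''(x)[1,y]-y)$ satisfies $|J_\mu b|_\theta\le Cs^c$ for every $y\in\mathbb B$. Lemma 2.3 and (2.5) give $|\psi(b)|\le Cs^c$. □

For a state $\omega$ we write

$$\langle y,w\rangle_\omega=\tfrac12\omega(yw^*+w^*y),\qquad\|y\|_\omega^2=\langle y,y\rangle_\omega=\omega\big((\operatorname{Re}y)^2+(\operatorname{Im}y)^2\big).$$

**Lemma 2.6.** *Let $P$ be a linear operator on $\mathcal A$ with $\|P\|\le1$. If $\omega$ is a state and $\|\omega P-\omega\|\le\eta$, where $0<\eta\le1$, then*

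$$\|Py\|_\omega^2\le\|y\|_\omega^2+C\sqrt\eta\qquad\text{for }\|y\|\le2.$$

**Proof.** We use the Möbius maps of Harris [9]. For $\|b\|<1$ there is a biholomorphic map $g_b$ of the open unit ball onto itself with

$$g_b(0)=b,\qquad g_b'(0)w=(1-bb^*)^{1/2}w(1-b^*b)^{1/2}.$$

The map $g_{Pb}^{-1}\circ P\circ g_b$ fixes $0$, so its derivative there has norm at most one. Take $b=ty$ with $0<t\le1/4$, apply this derivative to the unit, and put $q=Py$. We get

$$\Big\|P1+\frac{t^2}2\big(qq^*(P1)+(P1)q^*q\big)-\frac{t^2}2P(yy^*+y^*y)\Big\|\le1+Ct^4.$$

Since $\operatorname{Re}\omega(P1)\ge1-\eta$, we have $\|P1-1\|_\omega^2\le2\eta$. Applying $\omega$ and the Cauchy–Schwarz inequality gives

$$t^2\big(\|q\|_\omega^2-\|y\|_\omega^2\big)\le\eta+Ct^2\sqrt\eta+Ct^4.$$

Take $t=\eta^{1/4}/4$. □

We can now prove the property on which the method rests. We state it for the normalized operator on the original space $X$.

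**Theorem 2.7.** *There are absolute constants $C_0,c_0>0$ such that, under* (I)–(III),

$$\big|\psi\big(F''(x)[a,a']-A[a,a']\big)\big|\le C_0s^{c_0}$$

*whenever $0<s\le1$, $\|x\|\le1-s^{1.04}$, and $a,a',\psi$ are $s$-slow.*

**Proof.** By polarization and the reduction above, it suffices to estimate $\psi(D)$ in $\mathcal A$, where $D=G''(x)[a,a]-a^2$. We may assume that $s$ is below a fixed absolute constant. We write $\approx$ for equality up to an error of norm at most $Cs^c$, and we put $s_i=s^{1-i/100}$ for $i=1,\dots,5$.

*Step 1. Passage to a state.* By (2.5), $\psi(D)\approx\psi(J_{s_2}D)$. By Lemma 2.3 it is enough to prove that $\varphi J_{s_2}(D)\approx0$ for every $\varphi\in\Sigma_{s_1}$. Lemmas 2.4(i) and 2.2(i) provide a state $\omega\approx\varphi J_{s_2}$.

Put $J=J_{s_5}$ and $B=JG''(x)$. By (2.5),

$$\omega J_{s_3}\approx\omega,\qquad\omega J\approx\omega,\qquad J_{s_3}a\approx a.$$

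Every functional $\varphi'J$ with $\|\varphi'\|\le1$ is $2s_5$-slow, and $(2s_5)^{1.1}\le s^{1.04}$ for small $s$. So Lemma 2.5 gives $B[1,\cdot]\approx J$ in operator norm. It remains to prove

$$\omega(B[a,a])\approx\omega(a^2). \tag{2.10}$$

*Step 2. Passage to self-adjoint elements.* Let $\chi(y)=\langle y,a\rangle_\omega$. Apply Lemma 2.6 to $J_{s_3}$ and $a+ty$, with $y\in\mathbb B$ and $0<t\le1$. This gives

$$2t\operatorname{Re}\chi(J_{s_3}y-y)\le t^2+Cs^c.$$

Taking $t=s^{c/2}$, we find $\chi\approx\chi J_{s_3}$. The latter functional is $2s_3$-slow. Hence $\chi J\approx\chi$, and Lemma 2.3 gives

$$|\chi(b)|\le8|b|_{s_4}+Cs^c,\qquad b\in\mathbb B. \tag{2.11}$$

If $\varphi'\in\Sigma_{s_4}$, then both $\varphi'$ and $\varphi'J$ are within $Cs^c$ of states, by (2.7) and Lemmas 2.4(i) and 2.2(i). For self-adjoint $y\in\mathbb B$ it follows that

$$\varphi'(\operatorname{Im}Jy)\approx\operatorname{Im}\varphi'(Jy)\approx0.$$

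By (2.11), $\chi(\operatorname{Im}Jy)\approx0$.

Define $My=\frac12\big(Jy+(J(y^*))^*\big)$. The operator $M$ is linear, has norm at most one and commutes with the involution. For self-adjoint $y$ we have $My=\operatorname{Re}Jy$. Therefore

$$\|\chi M-\chi\|+\|\omega M-\omega\|\le\eta:=Cs^c.$$

Let $N=\lceil\eta^{-1/2}\rceil$, $P=N^{-1}\sum_{j<N}M^j$ and $\tilde a=Pa$. Then $\chi P\approx\chi$, $\omega P\approx\omega$ and $M\tilde a\approx\tilde a$. By Lemma 2.6,

$$\|\tilde a-a\|_\omega^2=\|Pa\|_\omega^2-2\operatorname{Re}\chi(Pa)+\|a\|_\omega^2\le Cs^c. \tag{2.12}$$

The Cauchy–Schwarz inequality gives $\omega(\tilde a^2)\approx\omega(a^2)$. Next let $p$ be the positive or negative part of the real or imaginary part of $\tilde a-a$. Then $1-p\in\mathbb B$, and $\omega(p)\approx0$ by (2.12). Both $\omega B[1,1]$ and $\omega B[1-p,1]$ are $\approx1$, so Lemma 2.2(ii) gives $\omega B[p,\cdot]\approx0$. Hence $\omega B[\tilde a,\tilde a]\approx\omega B[a,a]$.

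The real and imaginary parts of $\tilde a$ are nearly fixed by $M$. By polarization, (2.10) is thus reduced to

$$\omega(B[v,v])\approx\omega(v^2)\qquad\text{for }v=v^*\in\mathbb B\text{ with }Mv\approx v. \tag{2.13}$$

*Step 3. A one-sided inequality.* For self-adjoint $b\in\mathbb B$ and $0<r\le1$, consider

$$W=B[\exp(irb),\exp(irb)]=B[1,1]+2irB[1,b]-r^2\big(B[1,b^2]+B[b,b]\big)+O(r^3).$$

As $W\in\mathbb B$, we have $\|W-1\|_\omega^2\le2-2\operatorname{Re}\omega(W)$. In the same way $\|B[1,1]-1\|_\omega\approx0$. Using $B[1,\cdot]\approx J$ and $\omega J\approx\omega$, we obtain

$$4r^2\|Jb\|_\omega^2\le2r^2\big(\omega(b^2)+\operatorname{Re}\omega B[b,b]\big)+Cr^3+Cs^c.$$

Take $r=s^{c/3}$ and note that $\|Jb\|_\omega\ge\|Mb\|_\omega$. Then

$$\operatorname{Re}\omega B[b,b]\ge2\|Mb\|_\omega^2-\omega(b^2)-Cs^c. \tag{2.14}$$

*Step 4. Proof of (2.13).* For $0<t\le1$ put $w=(1-t^2v^2)^{1/2}$, so that $V=w+itv$ is unitary. The estimates that follow are uniform in $t$.

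From $\|MV\|\le1$ we get $(Mw)^2+t^2(Mv)^2\le1$. Hence $(Mw)^2\le w^2+\delta$ with $\delta=Cs^c$. The square root is operator monotone, so $Mw\le w+\sqrt\delta$. The positive element $p=w+\sqrt\delta-Mw$ has $\omega(p)\approx0$, and so $\omega(p^2)\le\|p\|\,\omega(p)\approx0$. It follows that $\|Mw\|_\omega\approx\|w\|_\omega$.

The symmetry of $B$ gives

$$\omega B[V,V^*]=\omega B[w,w]+t^2\omega B[v,v].$$

By (2.14), applied to $w$ and to $v$, the real part of this number is at least $\omega(w^2+t^2v^2)-Cs^c=1-Cs^c$. Its modulus is at most one. Therefore $\omega B[V,V^*]\approx1$.

On the other hand, $w=1-t^2v^2/2+O(t^4)$, and so

$$|\omega B[w,w]-1+t^2\omega(v^2)|\le Ct^4+Cs^c.$$

Together these give $|\omega B[v,v]-\omega(v^2)|\le Ct^2+Cs^c/t^2$. The choice $t=s^{c/4}$ proves (2.13). □

### 2.3 A semilocal convergence theorem.

We return to $X$. Theorem 2.7 allows a model built at distance about $\sigma$ from the solution to be used down to distance $\sigma^{1+\gamma}$.

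**Lemma 2.8.** *There is an absolute constant $\gamma\in(0,1/200]$ with the following property. Let $k\ge0$ and $\sigma=\tau_k$, and suppose that*

$$\|y_k-x(\sigma)\|\le\sigma/6,\qquad\|F(y_k)\|\le8\sigma^{1.99}. \tag{2.15}$$

*Then the steps* (2.2) *are well defined for $k\le j\le(1+\gamma)k$, and*

$$\|y_{j+1}-x(\tau_{j+1})\|\le\tau_{j+1}/6,\qquad\|F(y_{j+1})\|\le5\sigma^2. \tag{2.16}$$

**Proof.** We use induction on $j$. Put $\tau=\tau_{j+1}$, $x=x(\tau)$ and $d=y_j-x$. Then

$$\|d\|\le\tau_j/6+(\tau_j-\tau)=0.4\,\tau.$$

If $j=k$, then (2.2) is a Newton step for $F-\tau^2F(0)$. Since $\|y_k\|\le1-\tau$, we have $\|F'(y_k)^{-1}\|\le1/\tau$. Hence $\|y_{k+1}-x\|\le\|d\|^2/(2\tau)\le0.08\,\tau$.

Now let $j>k$. Then $k\ge1/\gamma$, so $\sigma\le(5/6)^{1/\gamma}$. We can therefore make $\sigma$ as small as we need by the choice of $\gamma$. Also $\tau\ge\frac56\sigma^{1+\gamma}$.

Put $s=\sigma^{0.98}$ and $p=x-y_k$, so that $\|p\|\le2\sigma$. For $y\in\mathbb B$ we have $\|L(y-e)\|\le\|F(y)\|+\frac12\|y-e\|^2$. With (2.15) this gives $\|Lp\|\le10\sigma^{1.99}$. For small $\sigma$ it follows that $p/(2\sigma)$ is $s$-slow, and also that $s^{1.04}\le\tau\le s/2$.

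Let $\Gamma=F'(x)^{-1}$. We have $\|\tau\Gamma\|\le1$ and $\|L-F'(x)\|\le\tau$, so $\|L\Gamma\|$ and $\|\Gamma L\|$ are at most $2$. Hence $\tau\varphi\Gamma$ is $s$-slow whenever $\|\varphi\|\le1$. The segment $[y_k,x]$ lies in the ball of radius $1-\tau$. For $w$ on this segment, Theorem 2.7 gives

$$\|\Gamma(A-F''(w))[a,a']\|\le C_0s^{c_0}/\tau\qquad\text{for $s$-slow }a,a'. \tag{2.17}$$

Consider the equivalent norm $\|q\|_s=\max\{\|q\|,\|Lq\|/s\}$, whose unit ball consists of the $s$-slow vectors. It satisfies

$$\|\Gamma b\|_s\le\max\{\|\Gamma b\|,2\|b\|/s\}\le\|b\|/\tau. \tag{2.18}$$

The errors of the model at $x$ are

$$r=Q_k(x)-F(x)=\int_0^1(1-t)\big(A-F''(y_k+tp)\big)[p,p]\,dt,$$

$$E=Q_k'(x)-F'(x)=\int_0^1\big(A-F''(y_k+tp)\big)[p,\cdot]\,dt.$$

They satisfy $\|r\|\le4\sigma^2$ and $\|E\|\le4\sigma$. By (2.17) and (2.18), $\|\Gamma r\|_s\le\delta\tau$ and $\|\Gamma Eq\|_s\le\delta\|q\|_s$, where

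$$\delta=C\left(s^{c_0}\frac{\sigma^2}{\tau^2}+\frac{\sigma^2}{s\tau}\right)\le C\left(\sigma^{0.98c_0-2\gamma}+\sigma^{0.02-\gamma}\right).$$

Fix $\gamma\le\min\{c_0/4,1/200\}$ so small that the requirements on $\sigma$ above hold and $\delta\le1/100$.

We have $\Gamma Q_k'(y_j)=I+\Gamma E+\Gamma A[d,\cdot]$. By the Banach lemma this operator is invertible, and its inverse has norm at most $1/(0.6-\delta)$ for $\|\cdot\|_s$. Since $Q_k$ is quadratic,

$$y_{j+1}-x=\big(\Gamma Q_k'(y_j)\big)^{-1}\Gamma\left(\tfrac12A[d,d]-r\right).$$

Therefore

$$\|y_{j+1}-x\|\le\frac{0.08+\delta}{0.6-\delta}\,\tau<\frac\tau6.$$

This proves the first inequality of (2.16) in both cases. It implies $\|y_{j+1}-y_j\|\le\sigma/2$ and $\|y_{j+1}-y_k\|\le2\sigma$. Finally,

$$Q_k(y_{j+1})=\tau^2F(0)+\tfrac12A[y_{j+1}-y_j,y_{j+1}-y_j]$$

has norm at most $\sigma^2$, and it differs from $F(y_{j+1})$ by at most $4\sigma^2$. □

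We have not computed $\gamma$, but it need not be known. In the normalized variables, consider the following **variant without parameters**. From the current point $y_k$, try $m=1+\lfloor2^{-i}k\rfloor$ for $i=0,1,\dots$, with $\tau=\tau_{k+m}$:

1. Compute $y=y_{k+m}$ by (2.2). Reject the trial if a step is undefined or if $\|y\|>1-5\tau/6$.
2. Compute $\hat y=y-F'(y)^{-1}(F(y)-\tau^2F(0))$.
3. If $\|\hat y-y\|\le\tau/5$, accept $\hat y$ as the next current point, with index $k+m$. Otherwise reject the trial.

**Theorem 2.9.** *Let $X$ be the range of a projection of norm one on a unital C\*-algebra. Let $F$ be complex Fréchet differentiable and satisfy* (I)–(III), *and let $A$ be given by* (2.1). *Denote by $e$ the unique solution of* (1.1) *in $\overline{B(x_0,1/K)}$.*

(i) *With the absolute constant $\gamma$ of Lemma 2.8, the method* (2.2)–(2.3) *is well defined, its iterates stay in this ball, and*

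$$\|x_n-e\|\le\frac7{6K}\left(\frac56\right)^{(1+\gamma)^{n-1}},\qquad n\ge1.$$

(ii) *Both this method and its variant without parameters reach an error $\varepsilon/K$, where $0<\varepsilon<1/10$, with $O(\log\log(1/\varepsilon))$ evaluations of $(F,F')$ and $O(\log(1/\varepsilon))$ linear solves. The implied constants are absolute.*

**Proof.** Condition (2.15) holds for $k=0$. Suppose that it holds for $k_n$, and put $\sigma=\tau_{k_n}$ and $\sigma'=\tau_{k_{n+1}}$. Since $\sigma'\ge\frac56\sigma^{1+\gamma}$ and $2/(1+\gamma)\ge1.99$, we have $5\sigma^2\le8(\sigma')^{1.99}$. By Lemma 2.8, (2.15) holds for $k_{n+1}$.

Lemma 2.1 now shows that the iterates lie in $\mathbb B$ and that $\|x_n-e\|\le\frac76\tau_{k_n}$. As $k_1=1$ and $k_{n+1}\ge(1+\gamma)k_n$, we obtain (i). Reaching $x_n$ takes $k_n$ linear solves, so (ii) holds for this method.

For the variant, an accepted point lies in $\mathbb B$ and has $\|F(\hat y)-\tau^2F(0)\|\le\tau^2/50$. By (2.4), $\|\hat y-x(\tau)\|\le\tau/25$. So every accepted point satisfies (2.15).

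If $2^{-i}\le\gamma$, Lemma 2.8 gives $\|y-x(\tau)\|\le\tau/6$. Then $\|y\|\le1-5\tau/6$ and $\|\hat y-x(\tau)\|\le\tau/60$, so the trial is accepted. Thus each current point needs a bounded number of trials and $O(k+1)$ linear solves, and the index grows by at least $\max\{1,\gamma k/2\}$. This proves (ii). □

**Remark 2.1.** The saving over Newton's method is in evaluations of $F$ and $F'$. The worst-case number of linear solves has the same order as for Newton's method. We do not determine the largest uniform order of convergence.

### 2.4 Lower error bounds.

Here a *method* is any deterministic rule that evaluates $(F,F')$ at $n\ge1$ adaptively chosen points of $\mathbb B$, the first being $0$, and then returns a point of $X$. Let $E_n(X)$ be the infimum, over all methods, of the worst error for normalized operators satisfying (I)–(III).

Both bounds below use a resisting oracle [15]. The first adapts the interpolation argument behind the order bound of Brent, Winograd and Wolfe [2].

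**Theorem 2.10.**

(i) *For every nonzero complex Banach space, $E_n(X)\ge96^{-3^n}$.*

(ii) *For the real space $C[0,1]$, $E_n(X)\ge(\sqrt2-1)^n$, even if only quadratic operators are admitted.*

**Proof.** Suppose that $\iota:Z\to X$ and $\pi:X\to Z$ have norm at most one and $\pi\iota=I$. Replacing $G$ by $\iota G\pi$ shows that $E_n(X)\ge E_n(Z)$. For (i) we may therefore work in $\mathbb C$. For (ii) we may work in $\mathbb R^N$ with the max-norm and $N$ arbitrary, using disjoint tent functions and evaluation at their peaks.

(i) Let $q_0=0,q_1,\dots,q_{n-1}$ be the evaluation points. Let $q_n$ be the output, which we may assume to lie in the unit disc. Define

$$f_0(\zeta)=\zeta-\tfrac14,\qquad f_k=f_{k-1}\pm64^{-k}P_k,\qquad P_k(\zeta)=\prod_{i<k}(\zeta-q_i)^2.$$

The sign is chosen after $q_k$ is known, so that

$$m_k:=|f_k(q_k)|\ge\max\{|f_{k-1}(q_k)|,\,64^{-k}|P_k(q_k)|\}.$$

We answer at $q_k$ with $f_k$, and all the answers are consistent with $f_n$. Since $|P_k''|\le16^k$ on the disc, each $f_k$ is admissible and satisfies $|f_k'|\le4/3$ and $|f_k|\le3/2$.

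If $|q_k-q_i|<m_i/3$ for some $i<k$, then $m_k\ge m_i/2$. Otherwise $|P_k(q_k)|\ge\prod_{i<k}(m_i/3)^2$. In both cases $m_k\ge\prod_{i<k}(m_i/24)^2$. As $m_0=1/4$, induction gives $m_k\ge24\cdot96^{-3^k}$. The distance from $q_n$ to the zero of $f_n$ is at least $3m_n/4$.

(ii) Fix a small $\eta>0$ and write $x^j$ for the $j$-th coordinate of $x$. We shall use the map $G/(1+3\eta)$. Each component is $G_j(x)=(1+(x^j)^2)/2$ unless it is changed below.

When the evaluation point $q_k$ is received, let $V_k=\operatorname{span}\{q_0,\dots,q_k\}$. The unit ball of $V_k^*$ can be covered by at most $(1+4/\eta)^n$ sets of diameter $\eta$. Put $I_0=\{1,\dots,N\}$ and choose $i_0\in I_0$. If $N$ is large enough, for $k\ge1$ we can successively choose large sets

$$I_k\subseteq I_{k-1}\setminus\{i_{k-1}\}\qquad\text{and indices } i_k\in I_k,$$

such that the coordinate functionals indexed by $I_k$, restricted to $V_k$, are within $\eta$ of one another.

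At the start we set $G_{i_0}(x)=-(1+(x^{i_0})^2)/2$. For $k\ge1$, both $i_k$ and $i_{k-1}$ belong to $I_{k-1}$. By the Hahn–Banach theorem there is a functional $\ell_k$ that vanishes on $V_{k-1}$ and is within $\eta$ of $\ell_k^0(x)=x^{i_k}-x^{i_{k-1}}$. Before answering at $q_k$ we set

$$G_{i_k}(x)=\tfrac12\big(1+(x^{i_k})^2\big)-\tfrac14\ell_k(x)^2. \tag{2.19}$$

This changes no earlier answer. Moreover,

$$x^iy^i-\tfrac12(x^i-x^j)(y^i-y^j)=\tfrac12x^i(y^i+y^j)+\tfrac12x^j(y^i-y^j),$$

and over the reals this bilinear form has norm one. Hence $\|G''\|\le1+3\eta$, and $G/(1+3\eta)$ is admissible.

After the last evaluation choose $i_n\in I_{n-1}\setminus\{i_{n-1}\}$. The two maps obtained by making or omitting the change (2.19) for $k=n$ give the same answers. By Lemma 2.1(iii), their fixed points are within $C\sqrt\eta$ of those of the admissible maps obtained by replacing every $\ell_k$ by $\ell_k^0$ and dropping the factor $1/(1+3\eta)$.

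For the latter maps, write $\delta_k=1-x^{i_k}$ at the fixed point. Then $\delta_0=2$, and (2.19) gives

$$2\delta_k^2=(\delta_{k-1}-\delta_k)^2,\qquad\text{so}\qquad\delta_k=(\sqrt2-1)\delta_{k-1}.$$

Thus $\delta_n=2(\sqrt2-1)^n$ if the last change is made, and $\delta_n=0$ if it is omitted. The method errs by at least $(\sqrt2-1)^n-C\sqrt\eta$ on one of the two problems. Let $\eta\to0$. □

Part (i) shows that the number of evaluations in Theorem 2.9 is optimal up to a constant factor. Part (ii) shows that complex scalars cannot be dispensed with in that theorem, whatever bilinear operator is chosen.

## 3 Applications.

We give the operator (2.1) in three situations.

**Example 3.1.** Let $X=C(S)$ be the complex space of continuous functions on a compact Hausdorff space $S$. This includes $\mathbb C^N$ with the max-norm. Then

$$A[p,q]=2K^2F'(x_0)(\bar g\,p\,q).$$

After multiplication by $\Gamma_0$, each step (2.2) adds only a multiplication operator, or a diagonal matrix, to the stored derivative. Diagonal bilinear operators were chosen in [10, Examples 3.2 and 3.3] for their low cost. Theorem 2.7 shows that, with this weight and this scaling, they reproduce $F''$ in the slow directions even when $F''$ couples all the variables.

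**Example 3.2.** Real equations are covered when their complexifications satisfy (I)–(III). Consider

$$x(s)=f(s)+\sum_{m=2}^{d}\int_{[0,1]^m}\kappa_m(s,t_1,\dots,t_m)\,x(t_1)\cdots x(t_m)\,dt,$$

with real continuous data such that $\|f\|_\infty\le1/2$ and

$$\max_s\sum_{m=2}^dm(m-1)\int_{[0,1]^m}|\kappa_m(s,t)|\,dt\le1.$$

Conditions (I)–(III) hold in complex $C[0,1]$ with $x_0=0$ and $K=1$. Here $A[p,q]=-2fpq$, which does not involve the kernels, and all the iterates are real. The bounds of Theorem 2.9 do not depend on $f$, on the kernels or on $d$. The class contains

$$x(s)=\frac12+\frac12\Big(\int_0^1x(t)\,dt\Big)^2,$$

for which Newton's error is exactly $2^{-n}$.

**Example 3.3.** Let $X$ be the space of complex $m\times N$ matrices with the spectral norm. It is a corner of a full matrix algebra, and

$$A[P,Q]=K^2F'(x_0)(Pg^*Q+Qg^*P).$$

The bounds of Theorem 2.9 do not depend on $m$ or $N$.

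For a simple illustration of Theorem 2.7, take square matrices and $F(Z)=Z-\frac12(I+ZZ^{\mathsf T})$, with $x_0=0$ and $K=1$. The solution is $I$, and

$$LP=\tfrac12(P-P^{\mathsf T}),\qquad F''[P,P]=-PP^{\mathsf T},\qquad A[P,P]=-P^2.$$

The two quadratic maps have opposite signs on skew-symmetric matrices, where $L$ is the identity. They coincide on symmetric matrices, which form the kernel of $L$.

**Remark 3.1.** When $u$ is unitary, no other operator depending only on $u$ can replace $A$ in Theorem 2.7. Indeed, $F(x)=x-\frac12(u+xu^*x)$ has the solution $u$, with $L=0$ and $F''=A$. For this equation every vector and every functional of norm at most one is $s$-slow for all $s>0$.
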